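\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bc}{{\bf c}}
\newcommand{\be}{{\bf e}}
\DeclareMathOperator{\td}{trdeg}

\begin{document}

\title{Persistent Ties Between Maximizers Force Symmetry in a Geometric Optimization Problem from Optical Wireless Power Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power that a planar LED array delivers to a parallel plane at height $h$ is proportional to a sum of inverse $m$th powers of distances. Nguyen and Matsue showed how a symmetry of the array produces several maximizers. We ask whether anything else can keep two maximizers tied while $h$ varies, and prove that nothing can. For every array of $n$ LEDs, and at all but $2^{O(n^2)}$ heights, critical points with equal values are related by a symmetry of the array. The number of global maximizers is then exactly the index of an isotropy subgroup. This holds for all exponents $m$ outside a finite set of algebraic numbers depending on $n$. In particular, it holds for every LED in the range $3<m<4$ whose semi-angle is a rational number of degrees. We also classify the pairs of arrays that deliver the same peak power at all heights. No genericity of the array is assumed, and the analogous symmetry statement in three dimensions is false.
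\end{abstract}

\section{Introduction}

In optical wireless power transfer, an array of light emitting diodes (LEDs) illuminates a solar cell, which should be placed where the received power is greatest. Nguyen and Matsue \cite{NM} formulated this as a non-convex optimization problem whose parameter is the height $h$ between the array and the receiver. They proved that the maximizer is unique for large $h$. For symmetric arrays, they used the equivariant branching lemma to follow its splitting as $h$ decreases. Their simulations show two global maximizers under a rectangular array and twenty under a ring of twenty LEDs.

That analysis is local, and it runs from symmetry to multiplicity. It leaves open whether there are further global maximizers, unrelated by any symmetry. Such ties do occur at isolated heights, when one peak overtakes another. The question is whether they can persist. Transversality arguments, as in equivariant Morse theory \cite{Was}, concern generic functions. They give no information about a prescribed array, such as identical LEDs on a subset of a lattice, where many distances coincide.

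Several neighbouring questions have been studied. For the exponent $m=3$ and a uniformly luminous body, Sakata proved uniqueness at large heights \cite{Sak1}. He also characterized the critical points that do not move with $h$ \cite{Sak2}, using the balance law of Magnanini and Sakaguchi \cite{MS}. The fingerprint theorems of scale-space theory recover a signal from its zero crossings at different scales \cite{YP,AK}. These results concern positions, whereas a tie concerns only values.

The closest work in method is that of Wang \cite{Wang}, extended in \cite{AR,Oku}. It combines the barycentric formula for critical points with Ax's transcendence theorem \cite{Ax} to show that a fixed Gaussian mixture has no curve of critical points. We borrow this idea. In our problem curves of critical points do exist, because $h$ varies, and the transcendence count is used to find all algebraic relations along two of them. Our passage from exponentials to powers is in the spirit of Bays, Kirby and Wilkie \cite{BKW}.

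We have not found the question of persistent ties in the literature. This paper establishes the following, under a condition on $m$ stated below.
\begin{itemize}
\item For \emph{every} array, outside finitely many heights, the global maximizers form \emph{one orbit} of the symmetry group. An array without symmetry thus has a unique global maximizer at all those heights.
\item The values along any short piece of a moving branch of critical points \emph{determine the array up to congruence}. This gives a complete description of the arrays that share a peak power function.
\end{itemize}

Section \ref{setting} states the problem and explains which exponents arise in practice. Section \ref{results} contains the theorems and their proofs. Section \ref{examples} gives applications and counterexamples, and Section \ref{concl} records what remains open.

\section{Problem Setting}\label{setting}

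\subsection{Problem Description}

An \emph{array} $\X$ consists of $n\ge2$ distinct points $\bx_1,\dots,\bx_n\in\R^2$, called LEDs, with weights $w_i>0$. For $m>0$ and $h>0$, put
\[
f_\X(\bx,h)=\sum_{i=1}^n w_i\bigl(|\bx-\bx_i|^2+h^2\bigr)^{-m/2},\qquad
M_\X(h)=\max_{\bx\in\R^2}f_\X(\bx,h).
\]
The setting of \cite{NM} is $w_i=1$ and $3<m<4$.

We write $\bar\bx=\sum w_i\bx_i/\sum w_i$ for the centroid. Two arrays are \emph{congruent} if an isometry of the plane maps one onto the other, preserving weights. The isometries mapping $\X$ to itself form its \emph{symmetry group} $\Gamma$, and $\Sigma_\bx\subset\Gamma$ denotes the isotropy subgroup of $\bx$. The group fixes $\bar\bx$, so an LED other than $\bar\bx$ has isotropy of order at most two. Hence $|\Gamma|\le 2n$.

\begin{prob}\label{problem}
Can $f_\X(\cdot,h)$ have, for all $h$ in an interval, two global maximizers that lie in different orbits of $\Gamma$?
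\end{prob}

Set
\[
t=h^2,\qquad s=1+m/2,\qquad q_i=t+|\bx-\bx_i|^2,\qquad a_i=q_i^{-s}.
\]
The gradient $F_\X=\nabla_\bx f_\X$ and the Hessian are
\begin{align}
F_\X&=-m\sum_i w_ia_i(\bx-\bx_i),\notag\\
D_\bx F_\X&=-m\sum_i w_ia_i\Bigl(\mathrm{Id}-\frac{2s}{q_i}(\bx-\bx_i)(\bx-\bx_i)^T\Bigr).\label{hess}
\end{align}
Thus $\bx$ is a critical point if and only if
\begin{equation}\label{bary}
\bx=\frac{\sum_i w_ia_i\bx_i}{\sum_i w_ia_i}.
\end{equation}

A \emph{branch} of $\X$ is a real-analytic map $\bx:I\to\R^2$, on an open interval of heights, with $F_\X(\bx(h),h)=0$. It is \emph{moving} if it is not constant. \emph{A constant branch equals $\bar\bx$.} Indeed, for such a branch \eqref{bary} extends analytically to all $h>0$, and $a_i/a_j\to1$ as $h\to\infty$.

We call $m$ \emph{admissible} if it is transcendental, or algebraic of degree at least six. The numbers $m$ and $s$ have the same degree.

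\subsection{Motivating Example}

In the model of \cite{NM}, LEDs with semi-angle $\Phi$ at half illuminance have
\[
m=3+m_l,\qquad m_l=-\frac{\ln2}{\ln\cos\Phi}.
\]
The received power is a constant multiple of $h^{m-2}f_\X$. The range $3<m<4$ corresponds to $60^\circ<\Phi<90^\circ$, and the simulations in \cite{NM} use $\Phi=70^\circ$. For such devices admissibility is automatic.

\begin{prop}\label{angle}
If $\Phi\in(60^\circ,90^\circ)$ is a rational number of degrees, then $m$ is transcendental.
\end{prop}

\begin{proof}
Let $c=\cos\Phi$. Then $2c$ is an algebraic integer, being a sum of two roots of unity, and $c^{m_l}=1/2$. By the Gelfond--Schneider theorem \cite{Baker}, an algebraic irrational power of an algebraic number other than $0$ and $1$ is transcendental. So $m_l$ is rational or transcendental. If $m_l=u/v$ with integers $0<u<v$, then $(2c)^u=2^{u-v}$ is not an algebraic integer, a contradiction.
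\end{proof}

\section{Main Results}\label{results}

\subsection{Characterization of the set of global maximizers}

The following theorem answers Problem \ref{problem}.

\begin{thm}\label{main}
There are an absolute constant $C$ and, for each $n\ge 2$, a finite set $\mathcal E_n$ of algebraic numbers of degree at most five with the following property. Let $m>0$ lie outside $\mathcal E_n$, and let $\X$ be {\bf any} array of at most $n$ LEDs. Then, for all $h>0$ with at most $2^{Cn^2}$ exceptions:
\begin{enumerate}
\item[(i)] every critical point of $f_\X(\cdot,h)$ is nondegenerate;
\item[(ii)] two critical points have the same value if and only if they lie in the same orbit of $\Gamma$;
\item[(iii)] the number of global maximizers is exactly $[\Gamma:\Sigma_\bx]$, where $\bx$ is any one of them.
\end{enumerate}
\end{thm}

At those heights there are therefore at most $2n$ global maximizers, all at the same distance from the centroid. The proof has three steps.
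\begin{enumerate}
\item Along two branches, $t$ and the distinct functions $a_i$ are algebraically independent.
\item A tie between two branches, one of them moving, therefore matches the LEDs term by term, and the matching is an isometry.
\item O-minimality turns this into finiteness of the exceptional heights and exponents.
\end{enumerate}
In Steps 1 and 2, $m$ is admissible.

\subsubsection{Step 1 in the proof of Theorem \ref{main}}

Transcendence degrees are taken over $\CC$, in the fraction field of the complex-valued analytic functions on an interval $I$. Fix a base point $h_*\in I$.

We use Ax's theorem in the following form \cite[Corollary 1]{Ax}. If $u_1,\dots,u_k$, with $k\ge1$, are analytic, vanish at $h_*$, and are linearly independent over $\Q$, then
\[
\td\CC(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})\ge k+1 .
\]
Let $U\ne0$ be a finite-dimensional $\Q$-space of real-analytic functions vanishing at $h_*$, and let $\R U$ be its real span. The elements of $U$ generate a field of transcendence degree at most $\dim_\R\R U$. Hence
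\begin{equation}\label{ax}
\td\CC(e^u:u\in U)\ \ge\ \dim_\Q U-\dim_\R\R U+1 .
\end{equation}

\begin{lem}\label{powers}
Let $Q_1,\dots,Q_N$ be positive analytic functions on $I$, not all constant, with $\td\CC(Q_1,\dots,Q_N)\le5$. Let $L$ be the $\Q$-span of the functions $\log(Q_k/Q_k(h_*))$, and let $\rho=\dim_\Q L$. Then
\[
\td\CC(Q_1,\dots,Q_N,Q_1^{-s},\dots,Q_N^{-s})\ge\rho+1 .
\]
\end{lem}

\begin{proof}
Put $\rho'=\dim_\R\R L$. For $u\in L$, the function $e^u$ is algebraic over $\CC(Q_1,\dots,Q_N)$. So \eqref{ax} with $U=L$ gives
\begin{equation}\label{four}
\rho-\rho'\le4 .
\end{equation}

Let $L_1=\{u\in L:su\in L\}$, and choose a $\Q$-complement $L_2$ of $L_1$ in $L$. Since $L\cap sL=sL_1$, the space $L+sL$ has $\Q$-dimension $\rho+\dim_\Q L_2$. Its real span is $\R L$. By \eqref{ax} with $U=L+sL$, the transcendence degree in the statement is at least
\[
\rho+\dim_\Q L_2-\rho'+1.
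\]
It remains to show that $\rho'\le\dim_\Q L_2$. This is clear if $L_1=0$.

Otherwise, arrange bases of $L_1$ and $L_2$ in columns ${\bf u}$ and ${\bf v}$. Since $sL_1\subset L$, there are rational matrices $T,T'$ with
\begin{equation}\label{lin}
(s\,\mathrm{Id}-T){\bf u}=T'{\bf v}.
\end{equation}
Suppose that $s$ is an eigenvalue of $T$. Then $s$ is algebraic, of degree at least six, and its other conjugates are eigenvalues too. So $s\,\mathrm{Id}-T$ has rank at least five. Equation \eqref{lin} then contains five independent real linear relations among the members of a $\Q$-basis of $L$, contradicting \eqref{four}.

Hence $s\,\mathrm{Id}-T$ is invertible. By \eqref{lin}, $\R L=\R L_2$, and so $\rho'\le\dim_\Q L_2$.
\end{proof}

\begin{prop}\label{indep}
Let $\bx$ and $\by$ be branches of arrays $\X$ and $\Y$ on the same interval. Let $Q_1,\dots,Q_N$ be the {\bf distinct} functions among
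\[
h^2+|\bx(h)-\bx_i|^2\quad(\bx_i\in\X),\qquad h^2+|\by(h)-\by_j|^2\quad(\by_j\in\Y),
\]
and put $A_k=Q_k^{-s}$. Then $t,A_1,\dots,A_N$ are algebraically independent over $\CC$.
\end{prop}

\begin{proof}
Let $E=\CC(A_1,\dots,A_N)$. By \eqref{bary}, the coordinates of $\bx$ and $\by$ belong to $E$. Hence
\[
Q_k=t+R_k\ \text{ with }R_k\in E,\qquad \CC(Q_1,\dots,Q_N,A_1,\dots,A_N)=E(t).
\]
The $Q_k$ are not all constant, since this field contains $t$. They are polynomials in five functions, namely $t$ and the coordinates of $\bx$ and $\by$. Lemma \ref{powers} therefore gives $\td E(t)\ge\rho+1$.

On the other hand, choose $\rho$ of the $Q_k$ whose normalized logarithms form a basis of $L$. Every $A_k$ is a constant times a product of rational powers of the corresponding $\rho$ functions $A_l$. So $\td E\le\rho$. It follows that $\td E=\rho$ and that $t$ is transcendental over $E$.

The $Q_k=t+R_k$ are thus distinct monic linear polynomials in the polynomial ring $E[t]$. By unique factorization, no nontrivial product of integer powers of them is constant. This means that $\rho=N$, and so $\td E(t)=N+1$.
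\end{proof}

Taking $\Y=\X$ and $\by=\bx$ gives the same statement for a single branch.

\begin{lem}\label{nondeg}
The determinant of $D_\bx F_\X$ does not vanish identically along any branch.
\end{lem}

\begin{proof}
By \eqref{hess}, the determinant is a rational function of $t$ with coefficients in $E$, where $t$ enters only through the denominators $t+R_k$. Its value at $t=\infty$ is $m^2(\sum w_ia_i)^2\ne0$. Since $t$ is transcendental over $E$, the determinant is a nonzero element of $E(t)$.
\end{proof}

\subsubsection{Step 2 in the proof of Theorem \ref{main}}

Fix a branch $\bx$ of $\X$. Group the LEDs into \emph{classes} $C_k$ according to the function $Q_k$ that they produce. Let $W_k$ be the total weight of $C_k$, and let $\bc_k$ be its weighted centroid. Then \eqref{bary} reads
\begin{equation}\label{classes}
\bx=\sum_k\beta_k\bc_k,\qquad \beta_k=\frac{W_kA_k}{\sum_lW_lA_l}.
\end{equation}

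\begin{lem}\label{geometry}
Let $\bx$ be a moving branch, and let $S$ be the affine hull of $\bx(I)$. Then $S$ is also the affine hull of the points $\bc_k$. Each class has one of two forms:
\begin{enumerate}
\item[(a)] a single LED at $\bc_k$, of weight $W_k$;
\item[(b)] two LEDs at $\bc_k\pm\delta_k{\bf n}$, each of weight $W_k/2$, where $\delta_k>0$ and $S$ is a line with unit normal ${\bf n}$.
\end{enumerate}
With $\delta_k=0$ in case (a), we have
\begin{equation}\label{delta}
Q_k=t+|\bx-\bc_k|^2+\delta_k^2 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{classes}, an affine function $\varphi$ vanishes on $\bx(I)$ if and only if $\sum_kW_k\varphi(\bc_k)A_k=0$. By Proposition \ref{indep}, this holds if and only if every $\varphi(\bc_k)$ is zero. This proves the first claim.

Two distinct LEDs are in the same class exactly when their perpendicular bisector contains $S$. Since the branch is moving, $S$ is a line or the plane. If $S$ is the plane, every class is a singleton. If $S$ is a line, every class is a singleton or a pair of mirror images in $S$. For a pair, $\bc_k\in S$ forces the two weights to be equal. Formula \eqref{delta} is Pythagoras' theorem.
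\end{proof}

\begin{thm}\label{rigid}
Let $m$ be admissible. Let $\bx$ and $\by$ be branches of $\X$ and $\Y$ on an interval $I$, at least one of them moving, such that
\[
f_\X(\bx(h),h)=f_\Y(\by(h),h)\qquad(h\in I).
\]
Then there is an isometry $g$ of the plane with $g\X=\Y$ and $g(\bx(h))=\by(h)$ for all $h\in I$.
\end{thm}

\begin{proof}
We may assume that $\bx$ is moving. Use the common list $Q_1,\dots,Q_N$ of Proposition \ref{indep}. Let $C_k\subset\X$ and $C_k'\subset\Y$ be the classes producing $Q_k$, with total weights $W_k$ and $W_k'$. For the moment, one of the two may be empty.

Differentiate the hypothesis in $h$. The gradients vanish along the branches, so
\[
-mh\sum_kW_kA_k=-mh\sum_kW_k'A_k .
\]
By Proposition \ref{indep}, $W_k=W_k'$ for every $k$. In particular no class is empty, and \eqref{classes} holds for both branches with the same coefficients:
\[
\bx=\sum_k\beta_k\bc_k,\qquad \by=\sum_k\beta_k\bc_k'.
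\]

Choose $\bx_i\in C_1$ and $\by_j\in C_1'$. Both produce $Q_1$, so on $I$ we have
\begin{equation}\label{quad}
\Bigl|\sum_k\beta_k\bc_k-\bx_i\Bigr|^2=\Bigl|\sum_k\beta_k\bc_k'-\by_j\Bigr|^2 .
\end{equation}
This is a rational relation among the algebraically independent functions $A_k$. It therefore remains true when they are replaced by arbitrary positive numbers. So \eqref{quad} holds on the whole simplex $\beta_k>0$, $\sum\beta_k=1$.

Differentiating \eqref{quad} twice in the direction $\partial_{\beta_k}-\partial_{\beta_l}$ gives
\[
|\bc_k-\bc_l|=|\bc_k'-\bc_l'|\qquad\text{for all }k,l.
\]
Hence some isometry $g$ sends every $\bc_k$ to $\bc_k'$. Since $g$ is affine, $g\circ\bx=\by$. Thus $\by$ is moving too, and the affine hull of its image is $gS$.

Formula \eqref{delta} now gives $\delta_k=\delta_k'$. By Lemma \ref{geometry}, a class and its weights are determined by $S$, $\bc_k$, $\delta_k$ and $W_k$. Therefore $gC_k=C_k'$, with weights, for every $k$.
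\end{proof}

\subsubsection{Step 3 in the proof of Theorem \ref{main}}

Call a set or function \emph{definable} if it is first-order definable, with parameters, in $(\R,<,+,\cdot,\exp)$. The function $f_\X(\bx,h)$ is definable jointly in $m,\bx,h$ and the positions and weights of the LEDs. We use three known facts.
\begin{enumerate}
\item[(T1)] A definable subset of $\R$ is a finite union of points and intervals \cite{Wil}.
\item[(T2)] A definable family of nonempty subsets of $\R^d$, indexed by an interval, has a definable selection \cite[Chapter 6]{vdD}. This selection is analytic on some open subinterval \cite{vdDM}.
\item[(T3)] Let $\phi_1,\dots,\phi_r$ be analytic on $\R^d$. Suppose that each first partial derivative of $\phi_j$ is a polynomial of degree at most $D_1$ in the coordinates and $\phi_1,\dots,\phi_j$. Then the common zero set of finitely many polynomials of degree at most $D_2$ in the coordinates and the $\phi_j$ has at most
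\[
2^{r(r-1)/2+1}\bigl(2d(D_1+D_2)\bigr)^{d+r}
\]
connected components. This is a weakened form of Khovanskii's bound; see \cite{Kho} and \cite[Section 3]{GV}.
\end{enumerate}

Let $\X$ and $\Y$ be arrays with at most $n$ LEDs each. Let $G$ be the set of isometries with $g\X=\Y$. It is empty or a coset of $\Gamma$, so $|G|\le2n$. Call a height $h$ \emph{exceptional for $(\X,\Y)$} if one of the following holds:
\begin{enumerate}
\item[(E1)] $f_\X(\cdot,h)$ has a degenerate critical point;
\item[(E2)] there are critical points $\bx$ of $f_\X(\cdot,h)$ and $\by$ of $f_\Y(\cdot,h)$ with equal values, such that $(\bx,\by)\ne(\bar\bx,\bar\by)$ and $\by\ne g\bx$ for all $g\in G$.
\end{enumerate}

\begin{prop}\label{finite}
There is a finite set $\mathcal E_n$, containing no admissible number, such that for $m\notin\mathcal E_n$ every such pair has at most $2^{Cn^2}$ exceptional heights.
\end{prop}

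\begin{proof}
First let $m$ be admissible, and suppose that a pair has infinitely many exceptional heights. By (T1), one of (E1) and (E2) holds throughout an interval. By (T2), the points witnessing it can be chosen as branches on a subinterval.

For (E1), this contradicts Lemma \ref{nondeg}. For (E2), the two branches are not both constant, because constant branches are centroids. Theorem \ref{rigid} then gives $g\in G$ with $g\circ\bx=\by$, again a contradiction.

Now define $\mathcal E_n$ as the set of $m>0$ for which some pair has an open interval of exceptional heights. This set is definable. It contains no admissible number, so it is countable, and hence finite by (T1). For $m\notin\mathcal E_n$, every pair has finitely many exceptional heights, again by (T1).

To count them, use coordinates $(\bx,\by,\tau,z)\in\R^6$ with $h^2=e^\tau$. As the functions $\phi_j$ take $e^\tau$, followed by $q^{-1}$ and $q^{-s}$ for each
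\[
q=e^\tau+|\bx-\bx_i|^2\quad\text{and}\quad q=e^\tau+|\by-\by_j|^2.
\]
They satisfy the hypothesis of (T3) with $r\le4n+1$ and $D_1=3$. The heights of type (E1) are those attained on the set $F_\X=0$, $\det D_\bx F_\X=0$. The heights of type (E2) are those attained on the set
\begin{gather*}
F_\X(\bx,h)=0,\qquad F_\Y(\by,h)=0,\qquad f_\X(\bx,h)=f_\Y(\by,h),\\
z\bigl(|\bx-\bar\bx|^2+|\by-\bar\by|^2\bigr)\prod_{g\in G}|\by-g\bx|^2=1 .
\end{gather*}
Since $q^{-m/2}=q\cdot q^{-s}$, all these equations are polynomial in the coordinates and the $\phi_j$, of degree at most $4n+3$. By (T3), the two sets together have at most $2^{Cn^2}$ components. The height takes finitely many values on them, so it is constant on each component.
\end{proof}

Apply Proposition \ref{finite} with $\Y=\X$, so that $G=\Gamma$. At a non-exceptional height, the failure of (E1) gives (i). The failure of (E2) and the $\Gamma$-invariance of $f_\X$ give (ii). Global maximizers exist because $f_\X$ is positive and vanishes at infinity. They are critical points with a common value, so they form one orbit, which gives (iii). This proves Theorem \ref{main}. \qed

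\subsection{Symmetry of branches and arrays with equal peak power}

The branches produced in \cite{NM} by the equivariant branching lemma run along mirror axes. Conversely, no other moving branch can be straight, or even lie on an algebraic curve.

\begin{thm}
Let $m$ be admissible, and let $\bx$ be a moving branch of an array $\X$. If $P(\bx(h),h)\equiv0$ for a nonzero polynomial $P$ in three variables, then the branch lies on a line, and reflection in that line belongs to $\Gamma$.
\end{thm}

\begin{proof}
Substitute \eqref{classes} into $P$. Since $h,A_1,\dots,A_N$ are algebraically independent, $P(\sum\beta_k\bc_k,h)=0$ for all $h$ and all $\beta$ in the open simplex. If $S$ were the plane, the points $\sum\beta_k\bc_k$ would fill an open set and $P$ would be zero. So $S$ is a line. By Lemma \ref{geometry}, reflection in $S$ preserves every class with its weights.
\end{proof}

Next we compare two different arrays.

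\begin{thm}\label{peak}
Let $m\notin\mathcal E_n$, and let $\X$ and $\Y$ be non-congruent arrays with at most $n$ LEDs each.
\begin{enumerate}
\item[(i)] Apart from at most $2^{Cn^2}$ heights, $M_\X(h)=M_\Y(h)$ is possible only if each array has its centroid as its unique global maximizer.
\item[(ii)] The functions $M_\X$ and $M_\Y$ are identical if and only if both centroids are global maximizers at every height and, for every $r\ge0$, the two arrays carry the same total weight at distance $r$ from their centroids.
\end{enumerate}
\end{thm}

\begin{proof}
Here $G$ is empty. If $M_\X(h)=M_\Y(h)$, any pair of global maximizers other than $(\bar\bx,\bar\by)$ satisfies (E2). So (i) follows from Proposition \ref{finite}.

If $M_\X\equiv M_\Y$, then (i) and continuity give
\[
f_\X(\bar\bx,h)=M_\X(h)=M_\Y(h)=f_\Y(\bar\by,h)\qquad\text{for all }h>0.
\]
The functions $(t+r^2)^{-m/2}$ with distinct $r\ge 0$ are linearly independent. Indeed, a relation among them continues analytically down to $t=-r^2$ for the least $r$ involved, where exactly one term blows up. Hence the weights at each distance agree. The converse is immediate.
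\end{proof}

\section{Examples}\label{examples}

\subsection{Lattice and circular configurations}

Take $\Phi=70^\circ$, so that Proposition \ref{angle} applies. The office array of \cite{NM} has $448$ LEDs and symmetry group $\mathbb Z_2\oplus\mathbb Z_2$. By Theorem \ref{main}, it has one, two or four global maximizers at all but finitely many heights.

Now number the LEDs of the ring in \cite{NM} from $0$ to $19$, and switch off numbers $0$, $1$ and $3$. A symmetry of the remaining array preserves the circle and sends a vertex to a vertex, so it preserves the whole $20$-gon. It therefore preserves the scalene triangle of missing LEDs, and is the identity. The global maximizer is thus unique at all but finitely many heights.

\subsection{Exceptional heights occur}

Place weight $3$ at the origin and weight $2$ at each of $(\ell,0)$ and $(\ell+1,0)$. The pair contributes at most $2h^{-m}+2^{m+1}$ at any point, and it contributes $4(h^2+1/4)^{-m/2}$ at its midpoint. Choose $h_1<h_2$ with
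\[
3h_1^{-m}>2h_1^{-m}+2^{m+1},\qquad 4(h_2^2+1/4)^{-m/2}>3h_2^{-m}.
\]

For large $\ell$, no global maximizer lies on the line $x=\ell/2$ when $h\in[h_1,h_2]$. All of them lie to its left at $h_1$ and to its right at $h_2$. The heights with a global maximizer on the left, and those with one on the right, form two nonempty closed sets covering $[h_1,h_2]$. So these sets meet.

By \eqref{bary}, the two resulting maximizers lie on the $x$-axis, which $\Gamma$ fixes pointwise. They are therefore in different orbits.

\subsection{Non-congruent arrays with equal peak power}

The case described in Theorem \ref{peak}(ii) occurs. Place weight $4$ at the origin and weight $1$ at $\pm\be$ and $\pm\be'$, where $\be$ and $\be'$ are non-parallel unit vectors.

The kernel $(|\bx|^2+h^2)^{-m/2}$ is a positive mixture of Gaussians. It therefore equals $\int\cos(\xi\cdot\bx)\,d\nu(\xi)$ for a finite positive measure $\nu$. Hence
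\[
f_\X(\bx,h)=\int\cos(\xi\cdot\bx)\bigl(4+2\cos(\xi\cdot\be)+2\cos(\xi\cdot\be')\bigr)\,d\nu(\xi)\le f_\X({\bf 0},h).
\]
So $M_\X(h)=4h^{-m}+4(1+h^2)^{-m/2}$, whatever the angle between $\be$ and $\be'$. In particular, Theorem \ref{rigid} needs a moving branch.

\subsection{Failure in three dimensions}

Define $f_\X$ by the same formula with $\bx,\bx_i\in\R^3$ and any $m>0$. Put weight $1$ at the $24$ points obtained from $(\pm1,\pm2,\pm3)$ by cyclic permutations of the coordinates. Put weight $2$ at the four points $(\pm1,0,0)$ and $(0,\pm1,0)$.

The array is invariant under all sign changes. Its light part is invariant under cyclic permutations, and its heavy part under exchange of the first two coordinates. So $f_\X$ restricts to the same even function on the first two coordinate axes.

As $h\to0$, the function $h^mf_\X(\bx_i+h\xi,h)$ tends to $w_i(1+|\xi|^2)^{-m/2}$ in $C^2$ on compact sets. Fix a small $c>0$. For small $h$, the function $f_\X$ is then strictly concave on the closed ball of radius $ch$ about each heavy point. Outside these four balls,
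\[
h^mf_\X\le\max\{1,\,2(1+c^2)^{-m/2}\}+o(1)<2,
\]
whereas $h^mf_\X>2$ at their centers. Each ball thus has exactly one maximizer, which lies on the coordinate axis by symmetry, and the four values agree. There are exactly four global maximizers for all small $h$.

A symmetry exchanging the two axes must preserve the heavy points, so it has the form $(x,y,z)\mapsto(\pm y,\pm x,\pm z)$. It would send $(1,2,3)$ to $(\pm2,\pm1,\pm3)$, which is not in the array. The four global maximizers therefore form two orbits throughout an interval of heights.

\section{Conclusion}\label{concl}

For a planar array and an exponent outside $\mathcal E_n$, a tie between maximizers that lasts over an interval of heights always comes from a symmetry. The isotropy subgroups used locally in \cite{NM} thus give the exact number of global maximizers, for every array, outside finitely many heights. The examples show that some heights must be excluded and that the result does not extend to three dimensions.

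We do not know whether the finite sets $\mathcal E_n$ are empty. For each $n$ the theorem covers all but finitely many rational exponents, but the proof does not decide any prescribed one, such as $m=7/2$ or the ideal Lambertian value $m=4$. We also do not know whether the number of exceptional heights is bounded by a polynomial in $n$.

\end{document}
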